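# SHARP LOWER BOUNDS ON THE TRAINING ERROR OF LINEAR ECHO STATE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The internal noise of a linear echo-state network fits part of the training target by itself. This article determines how much. We assume Gaussian noise of fixed amplitude and bounded stationary covariance, bounded inputs, and a limiting ratio $c\in(0,1)$ of network size to training length. The training error is compared, up to a vanishing additive term, with the error of the best noise-independent readout. If the connectivity matrix has norm at most $\sigma<1$, the former is at least $\kappa$ times the latter, where $(1-\kappa)^2=c^2(1+4\sigma\kappa/(1-\sigma)^2)$, and this is attained. If only the spectral radius is bounded, by $\rho<1$, the optimal constant is $(1-c\frac{1+\rho}{1-\rho})^+$, which vanishes once $c\ge\frac{1-\rho}{1+\rho}$. The factor $1-c$, known for orthogonally invariant networks, holds on all tasks exactly when the normalized traces of all powers of the connectivity matrix tend to zero.

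***Index Terms*—** Echo-state networks, random matrix theory, spurious regression, lower bounds.

## 1. INTRODUCTION

An echo-state network (ESN) [1] keeps its connectivity matrix $W$ fixed and learns a linear readout by least squares. When the number $n$ of nodes is comparable to the training length $T$, the readout exploits the particular noise realization that it sees. The training error is then smaller than the error that any fixed readout can achieve on average under fresh noise.

Couillet, Wainrib, Sevi and Tiomoko Ali [2, 3] found a deterministic equivalent of the training error of noisy linear ESNs with $\|W\|<1$. The effect of $c=\lim n/T$ enters through an implicit system in two matrices $(\mathcal R,\tilde{\mathcal R})$. They solve it for $c=0$, and for left and right orthogonally invariant $W$, where the error is simply multiplied by $1-c$. For Hermitian $W$ they reduce it to an equation to be solved numerically. They also suggest that the norm condition is often stronger than needed, and that a condition on the spectral radius might replace it.

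We ask how far the factor $1-c$ can be lowered by the choice of $W$. Under Assumption 1 below, we obtain the optimal factor under a norm constraint (Theorem 1) and the set of all possible limiting solutions of the implicit system (Theorem 2). We then obtain the optimal factor for each prescribed spectrum (Theorem 3). The two constraints lead to different answers. A norm bound always leaves a positive factor. A bound on the spectral radius does so only below an explicit threshold in $c$. The extremal targets are sinusoids uncorrelated with the input.

The phenomenon is a form of spurious regression [4, 5]. High-dimensional formulas are available when the covariance of the regressors is a Kronecker product [6, 7], which here covers $W=\sigma I_n$ but not general $W$. More recent random matrix work on ESNs [8] assumes independent training sequences, for which the effect studied here is absent. The sum of Poisson kernels in Theorem 3 is known to govern the variance of fixed-pole system identification when $T\gg n$ [9]. To our knowledge, the extremal problem over $W$ for $n$ proportional to $T$ has not been treated before.

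## 2. MAIN RESULTS

### 2.1. Generic $W$

We use the model of [2],
$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1},\qquad t\in\mathbb Z,$$
with real deterministic $W,m,u$ and independent $\varepsilon_t\sim\mathcal N(0,I_n)$. Write
$$X=[x_0,\dots,x_{T-1}]=\sqrt T A+\eta Z,$$
where $\sqrt TA=\mathbb EX$ and $Z$ has columns $z_t=\sum_{k\ge0}W^k\varepsilon_{t-k}$. The covariance of $z_t$ is $S_0=\sum_{k\ge0}W^k(W^k)^{\mathsf T}$. For a deterministic target $r\in\mathbb R^T$, we compare
$$E=\min_\omega\frac1T\|r-X^{\mathsf T}\omega\|^2$$
with
$$E^\circ=\min_\omega\frac1T\mathbb E\|r-X^{\mathsf T}\omega\|^2=\frac1Tr^{\mathsf T}\big(I_T+\eta^{-2}A^{\mathsf T}S_0^{-1}A\big)^{-1}r .$$
The first is the training error. The second is the error of the best readout chosen without seeing the noise, and is the $c=0$ formula of [2].

**Assumption 1 (Growth conditions)** *As $n,T\to\infty$,*

1. *$n/T\to c\in(0,1)$;*
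2. *$W$ has spectral radius less than one and $\sup_n\|S_0\|<\infty$;*
3. *$\eta>0$ is fixed, and $\|m\|$, $\sup_t|u_t|$ and $\|r\|^2/T$ are bounded.*

To interpret Item 2, let $V=S_0^{-1/2}WS_0^{1/2}$. From $S_0=I_n+WS_0W^{\mathsf T}$ we get $VV^{\mathsf T}=I_n-S_0^{-1}$, so that
$$\bar\sigma(W)\equiv\|V\|=\big(1-\|S_0\|^{-1}\big)^{1/2},\qquad \|W^k\|\le\|S_0\|^{1/2}\bar\sigma(W)^k .$$
Item 2 thus keeps $\bar\sigma(W)$ away from one. If $\|W\|\le\sigma<1$, then $\|S_0\|\le(1-\sigma^2)^{-1}$ and $\bar\sigma(W)\le\sigma$. But Item 2 also allows $\|W\|>1$.

We work in frequency, with $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^\pi f(\theta)d\theta$. Let $S_q=\mathbb Ez_tz_{t+q}^{\mathsf T}$, so that $S_{-q}=S_q^{\mathsf T}=W^qS_0$ for $q\geq0$. The spectral density of the noise is
$$S(\theta)=\sum_{q\in\mathbb Z}S_qe^{iq\theta}=G(\theta)G(\theta)^*,\qquad G(\theta)=(I_n-e^{-i\theta}W)^{-1},$$
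and
$$S_0^{-1/2}S(\theta)S_0^{-1/2}=I_n+\sum_{q\ge1}\big(V^qe^{-iq\theta}+(V^{\mathsf T})^qe^{iq\theta}\big).\tag{1}$$
Under Assumption 1, $\sum_q(1+|q|)\|S_q\|$ and $\|A\|_F$ are bounded. Also $S(\theta)\succeq(1+\|W\|)^{-2}I_n$ is bounded below.

Let $P_\lambda(\theta)=(1-|\lambda|^2)/|e^{i\theta}-\lambda|^2$ be the Poisson kernel. For a finite positive measure $\nu$ on the circle, write $P_\sigma*\nu=\int P_\sigma(\cdot-\alpha)\nu(d\alpha)$. Finally, set
$$\kappa(c,\sigma)=a-\sqrt{a^2-1+c^2},\qquad a=1+\frac{2\sigma c^2}{(1-\sigma)^2}.$$
This is the unique root in $(0,1)$ of $(1-\kappa)^2=c^2\big(1+4\sigma\kappa/(1-\sigma)^2\big)$.

**Lemma 1 (Poisson structure)** *Let $c,\sigma\in(0,1)$.*

1. *If $\bar\sigma(W)\le\sigma$ and $Q\succeq0$ is real symmetric, then $\operatorname{tr}(S(\cdot)Q)=P_\sigma*\nu$ for an even measure $\nu$.*
2. *If $R=P_\sigma*\nu$ and $\langle R/(1+R)\rangle\le c$, then $1+\max R\le1/\kappa(c,\sigma)$. Equality holds when $\nu$ is a point mass and $\langle R/(1+R)\rangle=c$.*

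**Proof.** For Item 1, consider on $|z|<1$ the function
$$h(z)=\operatorname{tr}\big[S_0^{1/2}QS_0^{1/2}(I_n+zV/\sigma)(I_n-zV/\sigma)^{-1}\big].$$
Since $V/\sigma$ is a contraction, $\operatorname{Re}h\ge0$. By Herglotz's theorem, $\operatorname{Re}h$ is the Poisson integral of a positive measure, which is even because $h$ has real coefficients. By (1), $\operatorname{Re}h(\sigma e^{-i\theta})=\operatorname{tr}(S(\theta)Q)$.

For Item 2, let $M=R(\theta_0)=\max R$, which we may assume positive. Then $R$ is the average of the functions
$$M\,\frac{P_\sigma(\cdot-\alpha)}{P_\sigma(\theta_0-\alpha)}$$
under the probability measure $M^{-1}P_\sigma(\theta_0-\alpha)\nu(d\alpha)$. The function $\varphi(x)=x/(1+x)$ is concave and increasing, and $P_\sigma\le P_\sigma(0)$. Jensen's inequality and rotation invariance give
$$\langle\varphi(R)\rangle\ge\Big\langle\varphi\Big(M\frac{P_\sigma}{P_\sigma(0)}\Big)\Big\rangle=\frac{M}{\sqrt{(M+1)(M+H)}},\qquad H=\Big(\frac{1+\sigma}{1-\sigma}\Big)^2,$$
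with equality for a point mass. The integral follows from $\langle(b-d\cos\theta)^{-1}\rangle=(b^2-d^2)^{-1/2}$. The right-hand side increases with $M$, and equals $c$ when $1+M=1/\kappa(c,\sigma)$. ∎

For a bounded even function $R\ge0$, define
$$\tilde{\mathcal R}[R]=\Big\langle\frac{S}{1+R}\Big\rangle,\qquad \mathcal F(R)(\theta)=\frac1T\operatorname{tr}\big(S(\theta)\tilde{\mathcal R}[R]^{-1}\big).$$
The equation $R=\mathcal F(R)$ is the frequency form of the implicit system of [2]. We solve it by the monotonicity argument of Yates [10].

**Lemma 2 (Fixed point)** *Let $n<T$ and $\bar\sigma(W)\le\sigma\in(0,1)$. The equation $R=\mathcal F(R)$ has a unique continuous, even, positive solution. It has the form $P_\sigma*\nu$ with $\nu$ even, and*
$$\Big\langle\frac R{1+R}\Big\rangle=\frac nT,\qquad 1+\max R\le\frac1{\kappa(n/T,\sigma)}.\tag{2}$$
*Let moreover $K\ge\max R$ and $0\le\epsilon<\min(1,1/K)$, and let $R'$ be continuous, even and positive. Then*
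$$R'\le(1+\epsilon)\mathcal F(R')\ \Rightarrow\ R'\le\frac{1+\epsilon}{1-\epsilon K}R,\qquad R'\ge(1-\epsilon)\mathcal F(R')\ \Rightarrow\ R'\ge\frac{1-\epsilon}{1+\epsilon K}R.\tag{3}$$

**Proof.** Two properties follow from the definition of $\mathcal F$. First, $1+R_1\le t(1+R_2)$ implies $\mathcal F(R_1)\le t\mathcal F(R_2)$. Second, $\langle\mathcal F(R_1)/(1+R_1)\rangle=n/T$.

The iterates $R_0=0$, $R_{k+1}=\mathcal F(R_k)$ therefore increase, and
$$\langle R_k/(1+R_k)\rangle\le\langle R_{k+1}/(1+R_k)\rangle=n/T .$$
Lemma 1 bounds them uniformly. By dominated convergence their limit solves $R=\mathcal F(R)$. It is then continuous and positive, and Lemma 1 gives its form and (2).

Suppose that $R'\le(1+\epsilon)\mathcal F(R')$ and $t=\max R'/R\ge1$. Then
$$\frac{1+R'}{1+R}\le\frac{1+tK}{1+K},\qquad\text{whence}\qquad t\le(1+\epsilon)\frac{1+tK}{1+K}.$$
This rearranges to the first implication in (3). The second follows in the same way from $t=\min R'/R\le1$, with the inequalities reversed. Taking $\epsilon=0$ gives uniqueness. ∎

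From now on, $R$ is this solution and $\tilde{\mathcal R}=\tilde{\mathcal R}[R]$. We denote by $\mathcal T(f)$ the $T\times T$ Toeplitz matrix with symbol $f$.

**Proposition 1 (Deterministic equivalent)** *Under Assumption 1, almost surely,*
$$E-\frac1Tr^{\mathsf T}\big(I_T+\mathcal T(R)+\eta^{-2}A^{\mathsf T}\tilde{\mathcal R}^{-1}A\big)^{-1}r\to0 .$$

For $\limsup\|W\|<1$, this is a reformulation of [2, Theorem 1]. Our examples include matrices of large norm, so we give a full proof in Section 2.4.

Call *tone* of frequency $\theta$ the target $r_t=\cos\theta t$ or $r_t=\sin\theta t$, whichever has the larger norm, so that $\|r\|^2\ge T/2$. The frequency may depend on $n$. Say that $r$ is *uncorrelated with the input* if $\|Ar\|=o(\sqrt T)$.

A tone is uncorrelated with $u=0$. It is also almost surely uncorrelated with an input made of independent symmetric signs. Indeed,
$$\frac{\|Ar\|}{\sqrt T}\le\sum_{k\geq0}\|W^km\|\,\Big|\frac1T\sum_tu_{t-k}r_t\Big|,$$
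and the right-hand side then has fourth moment $O(T^{-2})$.

**Corollary 1 (Reduction to $R$)** *Under Assumption 1, almost surely,*
$$\frac{E^\circ}{1+\max R}-o(1)\le E\le\frac{E^\circ}{1+\min R}+o(1).$$
*For a tone of frequency $\theta$ uncorrelated with the input, $E/E^\circ=(1+R(\theta))^{-1}+o(1)$ almost surely.*

**Proof.** The eigenvalues of $\mathcal T(R)$ lie between $\min R$ and $\max R$, and
$$\frac{S_0}{1+\max R}\preceq\tilde{\mathcal R}\preceq\frac{S_0}{1+\min R}.\tag{4}$$
Inserting this in Proposition 1 gives the first claim.

By (2) and (4), $\|\tilde{\mathcal R}^{-1}\|$ is bounded, so the Fourier coefficients of $R$ satisfy $\sum_q|q||\hat R(q)|=O(1)$. A bi-infinite sinusoid is an eigenvector of convolution by $\hat R$. Truncating it gives $\|\mathcal T(R)r-R(\theta)r\|=O(1)$. Hence the matrix inverted in Proposition 1, which is at least $I_T$, maps $r$ to $(1+R(\theta))r+o(\sqrt T)$. The same reasoning gives $E^\circ=\|r\|^2/T+o(1)$. ∎

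The function $\ell=R/(1+R)$ is therefore the fraction of a tone that the noise fits by itself. By (2), its mean is $n/T$ for every $W$. The question is how unevenly a network can spread this amount over frequencies.

### 2.2. $W$ of bounded norm

**Theorem 1 (Optimal bound for a given norm)** *Let Assumption 1 hold with $\|W\|\le\sigma\in(0,1)$, or more generally with $\bar\sigma(W)\le\sigma$. Then, almost surely,*
$$E\ \ge\ \kappa(c,\sigma)\,E^\circ-o(1).$$
*For $W=\sigma I_n$ and the constant target $r_t=1$, if $r$ is uncorrelated with the input, then $E^\circ\to1$ and $E\to\kappa(c,\sigma)$ almost surely.*

**Proof.** The bound follows from Corollary 1, (2) and the continuity of $\kappa$. For $W=\sigma I_n$ we have $S=P_\sigma I_n/(1-\sigma^2)$, so $R$ is a multiple of $P_\sigma$. The equality case of Lemma 1 gives $1+R(0)=1/\kappa(n/T,\sigma)$. We conclude by Corollary 1 with $\theta=0$. ∎

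As $\sigma\to0$, $\kappa(c,\sigma)\to1-c$. As $\sigma\to1$,
$$\kappa(c,\sigma)\sim\frac{(1-c^2)(1-\sigma)^2}{4c^2}.$$
For the values $c=1/2$ and $\sigma=0.9$ used in the simulations of [2], $\kappa\approx0.0082$.

As an illustration, take random signs as input and $r_t=u_t^2$. No fixed readout of a linear network makes any progress on this task, since $E^\circ\to1$. An orthogonally invariant network shows a training error of $0.5$, and $W=0.9I_n$ shows $0.0082$. No network of norm at most $0.9$ shows less.

The same structure describes all solutions of the implicit system. Let $\mathcal P(c,\sigma)$ be the set of functions $f=P_\sigma*\nu$, with $\nu$ even, such that $\langle f/(1+f)\rangle=c$.

**Theorem 2 (Range of the implicit system)** *Let $n/T\to c\in(0,1)$ and $\sigma\in(0,1)$. If $\|W\|\le\sigma$, every subsequence has a further subsequence along which $R$ converges uniformly to an element of $\mathcal P(c,\sigma)$. Conversely, each $f\in\mathcal P(c,\sigma)$ is the uniform limit of $R$ for some sequence $W=\sigma O$ with $O$ orthogonal.*

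**Proof.** By Lemma 2, $R=P_\sigma*\nu_n$, and the mass $\langle R\rangle$ of $\nu_n$ is bounded. Weak compactness of the $\nu_n$, together with (2), gives the first claim.

Now let $f=P_\sigma*\nu\in\mathcal P(c,\sigma)$, and set
$$h(\alpha)=\Big\langle\frac{P_\sigma(\cdot-\alpha)}{1+f}\Big\rangle,\qquad \mu(d\alpha)=\frac{h(\alpha)}c\,\nu(d\alpha).$$
The measure $\mu$ is even and has mass $c^{-1}\langle f/(1+f)\rangle=1$. Build $O$ from plane rotations, with one extra diagonal entry $1$ if $n$ is odd, so that the empirical law $\mu_n$ of its eigenangles $\alpha_j$ tends to $\mu$.

In an eigenbasis of $O$, the matrix $S(\theta)$ is diagonal with entries $P_\sigma(\theta-\alpha_j)/(1-\sigma^2)$. Therefore
$$\mathcal F(f)(\theta)=\frac nT\int\frac{P_\sigma(\theta-\alpha)}{h(\alpha)}\mu_n(d\alpha)\ \longrightarrow\ f(\theta),$$
uniformly in $\theta$ by equicontinuity. Since $f>0$, (3) applies with $R'=f$ and $\epsilon\to0$. It gives $R\to f$. ∎

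Under a norm constraint, non-normal networks thus produce no limiting profile $\ell$ that scaled orthogonal networks cannot produce. With Corollary 1, Theorem 2 also identifies the optimal upper factor for $\|W\|\le\sigma$ as $\max_{f\in\mathcal P(c,\sigma)}(1+\min f)^{-1}$.

### 2.3. $W$ of prescribed spectrum

We now fix the eigenvalues $\lambda_1,\dots,\lambda_n$ of $W$ and leave its norm free. Taking the trace in (1) gives
$$g(\theta)\equiv\frac1n\sum_{j=1}^nP_{\lambda_j}(\theta)=\frac1n\operatorname{tr}\big(S(\theta)S_0^{-1}\big).\tag{5}$$
The function $ng$ is the group delay of the all-pass filter with poles $\lambda_j$, and $\langle g\rangle=1$.

**Theorem 3 (Optimal bound for a given spectrum)** *Under Assumption 1, almost surely,*
$$(1-c\max g)^+\,E^\circ-o(1)\ \le\ E\ \le\ (1-c\min g)\,E^\circ+o(1).$$
*Conversely, let $\Lambda$ be a real $d\times d$ matrix of spectral radius less than one, and let $\epsilon>0$. There are networks $W$, with $n$ running through the multiples of a fixed integer, which satisfy Item 2 of Assumption 1 and have exactly the eigenvalue distribution of $\Lambda$, and there are tones $r$, such that*
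$$\limsup E/E^\circ\le(1-c\max g)^++\epsilon$$
*almost surely, whenever Assumption 1 holds and $r$ is uncorrelated with the input. If $c\max g<1$, one can likewise achieve $\liminf E/E^\circ\ge1-c\min g-\epsilon$.*

The converse rests on the following estimate. It says that a network which strongly amplifies its noise has $\ell$ weakly close to $cg$, unless $R$ is very large somewhere. The proof resembles Simon's comparison of Christoffel–Darboux kernels with zero distributions [11].

**Lemma 3 (Strong amplification)** *Let $\beta=\frac1n\operatorname{tr}S_0^{-1}$. For every $q\in\mathbb Z$,*
$$\Big|\Big\langle e^{iq\theta}\Big(\ell-\frac nTg\Big)\Big\rangle\Big|\le|q|\sqrt{\beta\,(1+\max R)} .$$

**Proof.** The case $q=0$ is (2), and by conjugation we may assume $q\ge1$. Put $w=1/(1+R)$, so that $T\ell=w\operatorname{tr}(\tilde{\mathcal R}^{-1}GG^*)$ and $\langle wGG^*\rangle=\tilde{\mathcal R}$. We have
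$$e^{iq\theta}G=W^qG+\sum_{j=0}^{q-1}e^{i(q-j)\theta}W^j .$$
Multiply on the right by $wG^*\tilde{\mathcal R}^{-1}$, take the trace and average. This gives
$$T\langle e^{iq\theta}\ell\rangle=\operatorname{tr}W^q+\sum_{j=0}^{q-1}\Big\langle e^{i(q-j)\theta}w\operatorname{tr}\big(G^*\tilde{\mathcal R}^{-1}W^j\big)\Big\rangle ,$$
and $\operatorname{tr}W^q=n\langle e^{iq\theta}g\rangle$.

By Cauchy–Schwarz and $w\le1$, the $j$-th term has modulus at most
$$\big\langle w\|\tilde{\mathcal R}^{-1/2}G\|_F^2\big\rangle^{1/2}\,\|\tilde{\mathcal R}^{-1/2}W^j\|_F=\sqrt n\,\|\tilde{\mathcal R}^{-1/2}W^j\|_F .$$
Now $S_0^{-1/2}W^j=V^jS_0^{-1/2}$ with $\|V\|\le1$. By (4), the last norm is therefore at most $\sqrt{n\beta(1+\max R)}$. Summing over $j$ and using $n<T$ gives the claim. ∎

**Proof of Theorem 3.** Let $R$ be maximal at $\theta_0$. By (4) and (5),
$$R(\theta_0)=\frac1T\operatorname{tr}\big(S(\theta_0)\tilde{\mathcal R}^{-1}\big)\le(1+R(\theta_0))\frac nTg(\theta_0).$$
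Hence $\max\ell\le\frac nT\max g$. The same argument at a minimum gives $\min\ell\ge\frac nT\min g$. Since $1/(1+R)=1-\ell$ and $g$ is bounded, Corollary 1 yields both inequalities.

For the converse, let $N_L$ be the $L\times L$ nilpotent shift, let $t>\|\Lambda\|$, and set
$$W_0=I_L\otimes\Lambda+t\,N_L\otimes I_d,\qquad W=I_k\otimes W_0,\qquad n=kLd .$$
The matrix $W_0$ is block triangular, so $W$ has the eigenvalue distribution of $\Lambda$. For fixed $L$ and $t$, the norm $\|S_0\|$ is finite and independent of $k$.

By Weyl's inequality, at least $(L-1)d$ singular values of $W_0$ are at least $t-\|\Lambda\|$. Since $S_0\succeq I_n+WW^{\mathsf T}$,
$$\beta\le\frac1L+\frac1{1+(t-\|\Lambda\|)^2},$$
which can be made as small as we wish.

Choose a translated Fejér kernel $F\ge0$ with $\langle F\rangle=1$ and $\langle Fg\rangle\ge\max g-\epsilon/2$. Set $C_F=\sum_q|q||\hat F(q)|$, which depends only on $\Lambda$ and $\epsilon$. Let $y=1/(1+\max R)=1-\max\ell$. If $y>\epsilon$, Lemma 3 gives
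$$y\le1-\langle F\ell\rangle\le1-\frac nT\max g+\frac\epsilon2+C_F\sqrt{\beta/\epsilon}.$$
Fix $L$ and $t$ so that the last term is at most $\epsilon/2$. In all cases $y\le(1-\frac nT\max g)^++\epsilon$. Corollary 1, applied to a tone at the maximum of $R$, proves the claim.

If $c\max g<1$, the first part of the proof gives $1+\max R\le2/(1-c\max g)$ for large $n$, whatever $L$ and $t$. Choose now $F$ with $\langle Fg\rangle\le\min g+\epsilon/2$. For $\beta$ small enough, Lemma 3 gives $\min\ell\le\langle F\ell\rangle\le\frac nT\min g+\epsilon$. A tone at the minimum of $R$ completes the proof. ∎

If $|\lambda|\le\rho$, then $P_\lambda\le(1+\rho)/(1-\rho)$, with equality for $\lambda=\rho$ and $\theta=0$. Taking $\Lambda=(\rho)$ gives the following.

**Corollary 2 (Spectral radius)** *Let $\rho\in[0,1)$. The largest constant $\kappa'$ such that $E\ge\kappa'E^\circ-o(1)$ almost surely, for all networks of spectral radius at most $\rho$ and all tasks satisfying Assumption 1, is*
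$$\kappa'=\Big(1-c\,\frac{1+\rho}{1-\rho}\Big)^+ .$$

For $\rho=0.9$, this constant vanishes as soon as $c\ge1/19$. With only one node for every nineteen samples, a suitable network of spectral radius $0.9$ fits, as accurately as desired, a tone that is unrelated to its input. Theorem 1 rules this out when the norm is $0.9$.

We can also say exactly when the factor $1-c$ of [2, Corollary 1] is correct.

**Corollary 3 (The factor $1-c$)** *Let $W$ and $n/T$ satisfy Items 1 and 2 of Assumption 1. Then $E-(1-c)E^\circ\to0$ almost surely, for all $(\eta,m,u,r)$ satisfying Item 3, if and only if $\frac1n\operatorname{tr}W^q\to0$ for every $q\ge1$.*

**Proof.** The numbers $\frac1n\operatorname{tr}W^q$ are the Fourier coefficients of $g$, and they are bounded by $\bar\sigma(W)^q$. The trace condition is thus equivalent to $g\to1$ uniformly. It is sufficient by Theorem 3.

For necessity, take $u=0$ and tones at the maximum and at the minimum of $R$. Corollary 1 forces $R\to c/(1-c)$ uniformly. By (4) and (5), $R=(1+o(1))\,cg/(1-c)$ uniformly, so $g\to1$. ∎

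No invariance of $W$ is needed, only a condition on its eigenvalues. For Hermitian $W$ we have $\operatorname{tr}W^2=\|W\|_F^2$, so the factor $1-c$ fails on some task unless $\|W\|_F^2=o(n)$.

Theorem 3 also gives an explicit bound in the Wigner case, which [2] treats numerically. Suppose that the eigenvalue distribution tends to the semicircle law on $[-\sigma,\sigma]$. The limit of $g$ has nonnegative Fourier coefficients, so it is maximal at $\theta=0$, and
$$\max g\to\frac{3-\sqrt{1-\sigma^2}}{1+\sqrt{1-\sigma^2}} .$$
For $c=1/2$ and $\sigma=0.9$, this gives $E\ge0.107E^\circ-o(1)$ on every task satisfying Assumption 1.

### 2.4. Proof of Proposition 1

We follow the Gaussian method of [3, 12]. Dividing $X$ by $\eta$, we may assume $\eta=1$. Set $B=X/\sqrt T$ and, for $\gamma\in(0,1]$,
$$\mathcal H=\begin{pmatrix}\gamma I_n&B\\-B^{\mathsf T}&I_T\end{pmatrix},\qquad \mathcal G=\mathcal H^{-1}.$$
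The symmetric part of $\mathcal H$ is at least $\gamma I$, so $\|\mathcal G\|\le1/\gamma$. The diagonal blocks of $\mathcal G$ are
$$Q=(BB^{\mathsf T}+\gamma I_n)^{-1},\qquad Y=\gamma(B^{\mathsf T}B+\gamma I_T)^{-1}.$$

Below, $C$ denotes constants independent of $n$ and $\gamma$. The constants $C_\gamma$ may depend on $\gamma$, and $o(1)$ refers to $n\to\infty$ at fixed $\gamma$.

Write $Z=\sum_j\xi_jZ_j$ with independent standard Gaussian $\xi_j$. The covariance of $Z$ has norm at most $\sum_q\|S_q\|\le C$. So $\xi\mapsto Z$ is $C$-Lipschitz in Frobenius norm, and $\xi\mapsto\mathcal G$ is $C_\gamma/\sqrt T$-Lipschitz in operator norm.

*Step 1: regularization.* We have $\mathbb E\|Z\|\le(\sqrt n+\sqrt T)\sum_k\|W^k\|$. By Gaussian concentration, there is a constant $C_0\geq1$ such that $\|B\|\le C_0$ outside an event of probability $e^{-T}$.

For a unit vector $\omega$, the Gaussian vector $B^{\mathsf T}\omega$ has covariance at least $I_T/(CT)$, because $S(\theta)$ is bounded below. Bounding its density gives
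$$\mathbb P(\|B^{\mathsf T}\omega\|\le2\delta)\le(C\delta)^T .$$
Take a union bound over a $\delta/C_0$-net of the sphere, of size at most $(3C_0/\delta)^n$. Since $c<1$, there is a fixed $\delta>0$ such that $BB^{\mathsf T}\succeq\delta^2I_n$ with probability at least $1-2e^{-T}$ for large $n$.

On this event, $Y$ is within $\gamma/\delta^2$ of the orthogonal projector $\Pi$ onto $\ker B$, and $E=r^{\mathsf T}\Pi r/T$. Gaussian concentration of $r^{\mathsf T}Yr/T$ and the Borel–Cantelli lemma then give, almost surely,
$$\limsup_n\Big|E-\frac1Tr^{\mathsf T}(\mathbb EY)r\Big|\le C\gamma.\tag{6}$$

*Step 2: integration by parts.* Write $\mathcal H=\mathbb E\mathcal H+\sum_j\xi_jK_j$. Gaussian integration by parts in $\mathbb E[\mathcal H\mathcal G]=I$ yields
$$I=\mathbb E\mathcal H\,\mathbb E\mathcal G+\mathbb E[\mathcal S(\mathcal G)\mathcal G],\qquad \mathcal S(N)=-\sum_jK_jNK_j .$$
For deterministic $N$,
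$$\mathcal S(N)=\frac1T\begin{pmatrix}\mathbb E\,ZN_{22}Z^{\mathsf T}&-\mathbb E\,ZN_{21}Z\\-\mathbb E\,Z^{\mathsf T}N_{12}Z^{\mathsf T}&\mathbb E\,Z^{\mathsf T}N_{11}Z\end{pmatrix}.$$
Let $[J^q]_{st}=\delta_{s+q,t}$. Then $\mathbb E\,ZN_{21}Z=\sum_qS_qN_{21}^{\mathsf T}J^q$, and the other off-diagonal block is the transpose of such an expression. The off-diagonal blocks of $\mathcal S(\mathcal G)$ thus have norm at most $C_\gamma/T$. Its diagonal blocks are
$$\sum_q\frac1T\operatorname{tr}(J^qY)\,S_q\qquad\text{and}\qquad\Big\{\frac1T\operatorname{tr}(S_{s-t}Q)\Big\}_{s,t}.$$

By the Poincaré inequality, $\frac1T\operatorname{tr}(J^qY)$ has standard deviation at most $C_\gamma/\sqrt T$, and $\frac1T\operatorname{tr}(S_qQ)$ at most $C_\gamma\|S_q\|/\sqrt T$. Summing over $q$ gives $\mathbb E\|\mathcal S(\mathcal G)-\mathcal S(\mathbb E\mathcal G)\|=o(1)$.

Define
$$R'(\theta)=\frac1T\operatorname{tr}(S(\theta)\,\mathbb EQ)>0,\qquad \tilde{\mathcal R}'=\sum_q\frac1T\operatorname{tr}(J^q\,\mathbb EY)S_q\succeq0 .$$
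We have shown that $\mathcal M\,\mathbb E\mathcal G=I+o(1)$ in operator norm, where
$$\mathcal M=\begin{pmatrix}\gamma I_n+\tilde{\mathcal R}'&A\\-A^{\mathsf T}&I_T+\mathcal T(R')\end{pmatrix},\qquad\|\mathcal M^{-1}\|\le1/\gamma .$$
Block inversion gives, in operator norm,
$$\begin{aligned}\mathbb EQ&=\big(\gamma I_n+\tilde{\mathcal R}'+A(I_T+\mathcal T(R'))^{-1}A^{\mathsf T}\big)^{-1}+o(1),\\ \mathbb EY&=\big(I_T+\mathcal T(R')+A^{\mathsf T}(\gamma I_n+\tilde{\mathcal R}')^{-1}A\big)^{-1}+o(1).\end{aligned}\tag{7}$$

*Step 3: closing the equation.* Since $\|A\|_F\le C$, deleting the terms containing $A$ changes the inverses in (7) by at most $C_\gamma$ in trace norm. They can therefore be deleted when computing $R'$ and $\tilde{\mathcal R}'$.

For bounded symbols $f_1,f_2$, we have
$$\|\mathcal T(f_1f_2)-\mathcal T(f_1)\mathcal T(f_2)\|_F\le\Big(\sum_q|q||\hat f_1(q)|^2\Big)^{1/2}\|f_2\|_\infty .$$
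Indeed, the difference factors through the block of the bi-infinite matrix $\{\hat f_1(s-t)\}$ with $s$ inside and $t$ outside the training window. This block contains $\hat f_1(q)$ at most $|q|$ times.

Take $f_1=1+R'$ and $f_2=1/(1+R')$. Then $(I_T+\mathcal T(R'))^{-1}$ is within $C_\gamma$ of $\mathcal T(1/(1+R'))$ in Frobenius norm. It follows that $\tilde{\mathcal R}'=\tilde{\mathcal R}[R']+o(1)$ and, uniformly in $\theta$,
$$R'(\theta)=(1+o(1))\,\frac1T\operatorname{tr}\Big(S(\theta)\big(\gamma I_n+\tilde{\mathcal R}[R']\big)^{-1}\Big).\tag{8}$$
The error may be written multiplicatively because the normalized trace is bounded below, as $\tilde{\mathcal R}[R']\preceq S_0$.

*Step 4: stability.* By (2), $\max R\le K$ for some constant $K$. Equation (8) gives $R'\le(1+o(1))\mathcal F(R')$, so $R'\le2K$ for large $n$ by (3). Then $\tilde{\mathcal R}[R']\succeq I_n/(1+2K)$, and (8) also gives
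$$R'\ge\big(1-\gamma(1+2K)-o(1)\big)\mathcal F(R').$$
For small $\gamma$, (3) now yields $\|R'-R\|_\infty\le C\gamma+o(1)$. Hence also $\|\tilde{\mathcal R}'-\tilde{\mathcal R}\|\le C\gamma+o(1)$.

Since $\tilde{\mathcal R}\succeq I_n/(1+K)$, we obtain from (7)
$$\Big\|\mathbb EY-\big(I_T+\mathcal T(R)+A^{\mathsf T}\tilde{\mathcal R}^{-1}A\big)^{-1}\Big\|\le C\gamma+o(1).$$
Combining this with (6), and letting $\gamma\to0$ along a sequence, completes the proof. ∎

## 3. CONCLUDING REMARKS

These results indicate when networks can be ranked by their training error. Among networks whose normalized traces $\frac1n\operatorname{tr}W^q$ vanish, the training error understates $E^\circ$ by the common factor $1-c$, so the ranking is asymptotically fair. Outside this class the factor depends on the frequency content of the task. Theorem 3 bounds it from the eigenvalues alone, without solving any implicit equation. In particular, for $c\max g<1$, the observed training error certifies $E^\circ\le E/(1-c\max g)+o(1)$.

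The norm condition of [2] plays two different roles. The deterministic equivalent only needs a bounded noise covariance. A lower bound on the training error that is uniform over networks needs more than a bound on the spectral radius, as soon as $c\ge(1-\rho)/(1+\rho)$.

Three questions remain. Our extremal targets are uncorrelated with the input, and better constants may hold for targets that the network can represent exactly in the absence of noise. The optimal upper factor under a norm constraint is given here only in variational form. Finally, the proofs do not cover sequences of networks whose noise covariance grows without bound with $n$.
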